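# Optimal Convergence of Black-box Optimization with an Adaptively Trained Surrogate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentiable surrogate model can reduce the number of calls needed to optimize a black-box solver. Arisaka and Li (2024) state a dimension-free convergence rate for a surrogate trained during the optimization, but they assume that its gradient error decays geometrically. We replace this assumption on the training by an assumption on the model: some unknown choice of its $p$ weights has squared relative gradient error at most $r<1$. For models linear in their weights, we show that a weighted least-squares method converges at the rate $r^{1/p}$ per directional derivative. The dimension and the condition number do not appear in this rate. A lower bound for all randomized algorithms shows that the exponent is optimal up to a constant factor when $r$ is bounded away from one, and asymptotically exact as $r\to0$. For nonlinear models, including smooth neural networks, we obtain the rate $e^{-\Omega((1-r)/p)}$.

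## 1. Introduction

Many objectives in scientific computing are evaluated by programs that are expensive to run and provide no gradients. Let $f:\mathbb R^d\to\mathbb R$ be such an objective, $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Accelerated random search needs $O(d\sqrt\kappa)$ evaluations to halve the optimality gap (Nesterov & Spokoiny, 2017). Surrogate models are used to lower this cost, and they are either fixed beforehand or trained during the optimization.

Arisaka and Li (2024) treat both cases with NI-GBMS, a gradient descent that uses the surrogate as a control variate for a random directional derivative. Their Theorem 4.1 states three rates:

- $1-1/(\kappa d)$ without a surrogate;
- $1-1/(\kappa dr)$ for a given surrogate with squared relative gradient error $r$;
- a dimension-free rate for an adaptive surrogate, *provided that* its gradient error along the iterates decays geometrically.

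However, the last hypothesis leaves out the cost of training. The surrogate learns from one number per iteration, at points that depend on its own errors, and it may be unable to represent $f$. It is therefore unclear whether the decay can be achieved, and at what rate.

We answer this question by changing both the training rule and the choice of iterates. We assume that the relative error condition holds for *some unknown* weights. Our contributions are as follows.

1. In Section 3, we train the surrogate by weighted least squares on the loss of Arisaka and Li. A particular distribution of directions makes the progress of training exactly computable.
2. In Section 4.1, we prove that the surrogate error and the optimality gap decay at the rate $r^{1/p}$ for every $r\in(0,1)$. We also treat a version with one gradient step per iteration, and models that are nonlinear in their weights.
3. In Section 4.2, we prove a lower bound with a matching exponent for $r$ bounded away from one. Section 5 gives examples.

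## 2. Related Work

**Control Variates and Directional Hints.** SEGA (Hanzely et al., 2018) and PISO (Chayti et al., 2026) maintain a control variate from random probes, and their guarantees depend on $d$. Cheng et al. (2021) and Ryabchenko et al. (2026) adapt to the quality of externally supplied hints. The latter use about $p$ queries per gradient step for a $p$-dimensional hint subspace. If good weights are already known, acceleration under multiplicative noise (Vaswani et al., 2019; Gupta et al., 2023) improves NI-GBMS to $O((1+dr)\sqrt\kappa)$ queries per halving. Our method learns the weights and asymptotically uses $p/\log_2(1/r)$ queries per halving.

**Misspecified Linear Models.** Our assumption is a gradient analogue of gap-adjusted misspecification in linear bandits (Liu et al., 2023). In that setting, Liu et al. (2024) tolerate relative errors of order $p^{-1/2}$, and uniform errors can be amplified by $\sqrt p$ (Lattimore et al., 2020). Neither restriction arises in our setting.

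**Origins of the Techniques.** Acting on the current least-squares estimate, and the Lyapunov identity for recursive least squares, are classical in adaptive control (Goodwin & Sin, 1984). Comparing a determinant with a trace is familiar from quasi-Newton analysis (Byrd & Nocedal, 1989). Kunstner et al. (2023) use an ellipsoid method to learn a preconditioner. Our sampling uses the exactness of Hutchinson's (1989) trace estimator on diagonal matrices. For nonlinear models we combine balanced query points obtained from Brouwer's theorem (Chen et al., 2024; Haslebacher et al., 2025) with multiplicative weights for noisy search (Emamjomeh-Zadeh et al., 2016). The lower bound uses nested localization in the manner of Nemirovski and Yudin (1983).

## 3. Method: Training the Surrogate by Weighted Least Squares

A *query* returns one exact number, either $f(\theta)$ or $\nabla f(\theta)\cdot v$. We count queries, because the solver is the expensive component. Let $\theta_*$ minimize $f$ and put $f_*=f(\theta_*)$.

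Fix $B=\{\|\theta\|\le R\}$ with $R>0$ and $R\ge2\|\nabla f(0)\|/\mu$, and let $\Pi_B$ be the projection onto $B$. Strong convexity gives

$$\{f\le f(0)\}\subset B,\qquad \nabla f(\theta)\cdot\theta\ge0\quad(\theta\in\partial B).\tag{1}$$

A *model* is a family $\hat f(\theta;\phi)$, $\phi\in\mathbb R^p$, of $C^1$ functions of $\theta$. We require that $\nabla\hat f(\theta;\phi)$ be $H$-Lipschitz in $\phi$ for each $\theta\in B$. All gradients are taken in $\theta$. The model is *linear* if

$$\nabla\hat f(\theta;\phi)=\nabla\hat f(\theta;0)+J(\theta)\phi$$

for a $d\times p$ matrix $J(\theta)$. A network whose last layer is trained is an example. Models need not be convex in $\theta$.

**Definition 3.1 (Adequate model).** Let $r\in(0,1)$ and $D>0$. A model is *$r$-adequate* if some $\phi_*$ with $\|\phi_*\|\le D$ satisfies

$$\|\nabla f(\theta)-\nabla\hat f(\theta;\phi_*)\|^2\le r\|\nabla f(\theta)\|^2\tag{2}$$

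for all $\theta\in B$. It is *$r$-adequate above $\delta>0$* if (2) is required only where $\|\nabla f(\theta)\|>\delta$.

Inequality (2) is the fixed-surrogate hypothesis of Arisaka and Li, except that $\phi_*$ is now unknown. It forces $\theta_*$ to be a stationary point of $\hat f(\cdot;\phi_*)$. Adequacy above $\delta$ does not.

**Definition 3.2 (Aligned Rademacher vector).** For a symmetric $d\times d$ matrix $M$, fix an orthonormal eigenbasis $e_1,\dots,e_d$. A *Rademacher vector aligned with $M$* is $v=\sum_i\pm e_i$, with independent uniform signs.

Such a vector satisfies $\mathbb E[vv^\top]=I$. In addition, $v^\top Mv=\operatorname{tr}M$ for every outcome.

**Algorithm 1 (Linear models).** Start from $\phi_0=0$ and $A_0=I_p$. For $t=0,1,\dots$:

1. Choose $\theta_t\in B$ and $\lambda_t>0$ by one of the rules below, where
$$m_t=\nabla\hat f(\theta_t;\phi_t),\quad J_t=J(\theta_t),\quad M_t=J_tA_t^{-1}J_t^\top,\quad\sigma_t^2=\operatorname{tr}M_t.$$
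2. Draw a Rademacher vector $v_t$ aligned with $M_t$ and query $y_t=\nabla f(\theta_t)\cdot v_t$.
3. With $a_t=J_t^\top v_t$, update
$$A_{t+1}=A_t+\lambda_ta_ta_t^\top,\qquad\phi_{t+1}=\phi_t+\lambda_t(y_t-m_t\cdot v_t)A_{t+1}^{-1}a_t.$$

*Rule M (minimize the surrogate).* Take any stationary point of the current surrogate on $B$, meaning $\theta_t=\Pi_B(\theta_t-m_t)$. Set $\lambda_t=(1/r-1)/\sigma_t^2$. After $k$ queries, return

$$\bar\theta_k=\sum_{t<k}\omega_t\theta_t,\qquad\omega_t=\sigma_t^{-2}\Big/\sum_{j<k}\sigma_j^{-2}.$$

If some $\sigma_t=0$, stop and give $\theta_t$ all the weight.

*Rule G (one gradient step).* Start from $\theta_0=0$. Let $\theta_{t+1}$ be whichever of $\theta_t$ and $\theta_t-m_t/L$ has the smaller value of $f$. For a tolerance $\delta>0$, set

$$\lambda_t=\frac{1-r}{2s_t^2},\qquad s_t=\max\{\sigma_t,\ \|m_t\|/D,\ \delta/D\}.$$

This rule uses two queries per iteration, and its iterates stay in $B$ by (1).

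Step 3 is recursive least squares for the losses $\lambda_t(y_t-\nabla\hat f(\theta_t;\phi)\cdot v_t)^2$. Given $J_t$, steps 2 and 3 take $O(dp^2+p^3)$ operations.

To describe one update, write

$$G_t=\nabla f(\theta_t),\qquad g_t=\nabla\hat f(\theta_t;\phi_*),\qquad V_t=(\phi_t-\phi_*)^\top A_t(\phi_t-\phi_*).$$

Let $\mathbb E_t$ denote expectation conditional on the history before $v_t$ is drawn. All choices of points and bases are made measurably.

**Theorem 3.3 (Effect of one update).** *Under either rule,*

$$\det A_{t+1}=(1+\lambda_t\sigma_t^2)\det A_t,\qquad\|a_t\|^2\le pH^2,\qquad\|m_t-g_t\|^2\le\sigma_t^2V_t,\tag{3}$$

$$\mathbb E_tV_{t+1}=V_t+\lambda_t\left(\|G_t-g_t\|^2-\frac{\|G_t-m_t\|^2}{1+\lambda_t\sigma_t^2}\right).\tag{4}$$

The proof is in Appendix A.1. Identity (4) explains Rule M. At its own stationary point, the current surrogate predicts the gradient no better than the zero vector does, whereas $\phi_*$ predicts it better by a factor $r$. We can therefore multiply $\det A_t$ by $1/r$ at every query without increasing $V_t$ in expectation.

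For nonlinear models we keep a distribution over weights instead.

**Algorithm 2 (Arbitrary models).** Put $\nu=(1-r)\delta/4$ and $\gamma=\sqrt{(1-r)/2}$. Take a $(\nu/H)$-net $\phi^1,\dots,\phi^N$ of the ball of radius $D$, with $N\le(1+2HD/\nu)^p$. Define

$$u_i(\theta)=\frac{\nabla\hat f(\theta;\phi^i)}{\max\{\|\nabla\hat f(\theta;\phi^i)\|,\nu\}},\qquad w_{0,i}=\frac1N.$$

For $t=0,1,\dots$:

1. Choose $\theta_t$ with $\theta_t=\Pi_B(\theta_t-\sum_iw_{t,i}u_i(\theta_t))$. Such a point exists by Brouwer's theorem.
2. Draw $v_t\sim\mathcal N(0,I_d)$ and query $y_t=\nabla f(\theta_t)\cdot v_t$.
3. Set $w_{t+1,i}\propto w_{t,i}\exp\big(\tfrac\gamma8\operatorname{sign}(y_t)\,u_i(\theta_t)\cdot v_t\big)$, normalized to sum to one.

## 4. Analysis

### 4.1 Convergence

Let $T$ be the first index with $\|\nabla f(\theta_T)\|\le\delta$. From that time on, the iterate with the smallest value of $f$ has optimality gap at most $\delta^2/(2\mu)$.

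**Theorem 4.1 (Convergence).** *Let $f$ be $\mu$-strongly convex and $L$-smooth.*

*(a)* **(Linear model)** *If a linear model is $r$-adequate, then for every $k\ge1$, Algorithm 1 with Rule M satisfies*

$$2\mu\,\mathbb E[f(\bar\theta_k)-f_*]\le\mathbb E\sum_{t<k}\omega_t\|\nabla f(\theta_t)-\nabla\hat f(\theta_t;\phi_t)\|^2\le\Gamma_k,$$

*where*

$$\Gamma_k=\frac{4H^2D^2}{r(1-r)}\cdot\frac{k}{r^{-k/p}-1}.$$

*(b)* **(One gradient step per iteration)** *If a linear model is $r$-adequate above $\delta$, then Algorithm 1 with Rule G satisfies*

$$\mathbb E\,T\le\frac{C\kappa}{(1-r)^3}\log\Big(2+\frac{L(f(0)-f_*)}{\delta^2}\Big)+\frac{Cp}{1-r}\log\Big(2+\frac{pHD}{\delta}\Big)$$

*for an absolute constant $C$.*

*(c)* **(Arbitrary model)** *If a model is $r$-adequate above $\delta$, then Algorithm 2 satisfies*

$$\Pr(T\ge k)\le\Big(1+\frac{8HD}{(1-r)\delta}\Big)^p e^{-(1-r)k/40}.$$

The proofs are in Appendix A.1.

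In (a), geometric decay of the weighted surrogate error is a conclusion. Asymptotically, every $p$ queries multiply the bound by $r$. The scales $H$, $D$ and $\mu$ affect the query count only through a logarithm. Appendix A.2 extends (a) to finite differences, inexact stationary points and adequacy above $\delta$.

Part (b) needs no inner optimization. For fixed $r$, its cost is of order $\kappa+p$ up to logarithms, compared with $\kappa(1+dr)$ for NI-GBMS with known weights. Part (c) bounds queries only, since Algorithm 2 is not computationally efficient.

The comparison above uses a corrected form of the earlier theorem. The descent lemma of Arisaka and Li omits a term $\frac12\alpha^2L\|\nabla f\|^2$, where $\alpha$ is the step size. For instance, their parts (b) and (c) allow $\hat f=f$ and $\alpha=1/\mu$, which can diverge on a quadratic with $\kappa>2$. Restoring the term gives the fixed-surrogate rate $1-1/(\kappa(1+(d-1)r))$. Thus NI-GBMS depends on $\kappa$ even with a perfect surrogate, whereas the rates in Theorem 4.1(a) and (c) do not.

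### 4.2 Optimality

**Theorem 4.2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge p\ge1$, $r\in(0,1)$, $\beta\in(0,1/6]$ and $k\ge1$, and consider the linear model*

$$\hat f(\theta;\phi)=\tfrac12\|\theta\|^2-\sum_{i\le p}\phi_i\theta_i.$$

*For every randomized algorithm making at most $k$ queries, there is a smooth $f$ with $\frac12I\preceq\nabla^2f\preceq\frac32I$ such that the model is $r$-adequate with $H=D=1$ and $R=6$, and the output $\hat\theta$ satisfies*

$$\mathbb E[f(\hat\theta)-f_*]\ge\tfrac18\,(c\beta^3r)^{\lceil k/((1-3\beta)p)\rceil}.$$

The proof is in Appendix A.1. To compare the bounds, put $\Lambda=\log(1/r)$ and take $\beta=1/(6+\Lambda)$. The best worst-case exponent $\mathcal E$ in a bound $e^{-(\mathcal E+o(1))k}$ for adequate linear models then satisfies

$$\frac{\Lambda}{p}\le\mathcal E\le\frac{\Lambda+O(\log(2+\Lambda))}{p}.$$

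Hence Theorem 4.1(a) is optimal up to a constant factor for $r$ bounded away from one. As $r\to0$, its leading constant is also optimal, uniformly in $p$ and $d$.

## 5. Application: Examples of Adequate Models

**No prior knowledge.** Suppose $\kappa>1$. Let $\hat f=\frac{c_0}2\|\theta\|^2-\phi\cdot\theta$ with $c_0=2\mu L/(\mu+L)$, and take $\phi_*=c_0\theta_*$. For $x=\theta-\theta_*$ and $G=\nabla f(\theta)$, the standard inequality $(\mu+L)\,G\cdot x\ge\mu L\|x\|^2+\|G\|^2$ gives

$$\|G-c_0x\|^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2\|G\|^2.$$

With $p=d$, the rate is $(\frac{\kappa-1}{\kappa+1})^{2/d}\le e^{-4/(\kappa d)}$. This improves the rate $1-1/(\kappa d)$ of Arisaka and Li with no additional hypothesis. For large $\kappa$, accelerated random search remains faster in this unstructured case.

**Energies with unknown coefficients.** Consider the model

$$\hat f=\tfrac12\theta^\top\Big(\sum_{i\le p_1}\phi_iK_i\Big)\theta-\sum_{j\le p_2}\phi'_j\,b_j\cdot\theta,$$

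with known symmetric matrices $K_i$ and known loads $b_j$. Suppose $f$ is $C^2$ and some invertible $K\in\operatorname{span}\{K_i\}$ satisfies

$$K\theta_*\in\operatorname{span}\{b_j\},\qquad\|(\nabla^2f-K)K^{-1}\|\le\tfrac13\ \text{ on }B.$$

Integrating along a segment gives $\|G-Kx\|\le\frac13\|Kx\|$, and hence $\|G-Kx\|\le\frac12\|G\|$. The rate is therefore $4^{-1/(p_1+p_2)}$, whatever the size and conditioning of $K$.

**Uniform approximation.** Suppose some member of a linear model with $\|\phi\|\le D$ approximates $\nabla f$ within $\delta/2$ on $B$. The model is then $\frac14$-adequate above $\delta$. By Theorem A.3 with $r=\frac12$, an iterate with $\|\nabla f\|\le\delta$ is reached with probability at least $0.9$ using $O(p\log(2+pHD/\delta))$ function values.

## 6. Conclusion

We showed that a surrogate can be trained during black-box optimization at a rate determined by its number of weights and its best relative gradient error. For linear models the rate is $r^{1/p}$, and its exponent is asymptotically exact for accurate models.

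Our bounds do not match as $r\to1$, and we do not know an efficient algorithm achieving Theorem 4.1(c). Our results also make no claim about the original NI-GBMS iteration with a surrogate trained by Adam.

## A. Appendix

### A.1 Proofs

We use the standard inequalities

$$2\mu(f-f_*)\le\|\nabla f\|^2\le2L(f-f_*).\tag{5}$$

**Proof of Theorem 3.3.** By alignment, $a_t^\top A_t^{-1}a_t=v_t^\top M_tv_t=\sigma_t^2$. The determinant formula follows, and the Sherman–Morrison formula gives

$$a_t^\top A_{t+1}^{-1}a_t=\frac{\sigma_t^2}{1+\lambda_t\sigma_t^2}.$$

Since $\ker M_t=\ker J_t^\top$, the matrix $J_t^\top$ annihilates all but at most $p$ vectors of the eigenbasis. Together with $\|J_t\|\le H$, this gives $\|a_t\|^2\le pH^2$. Moreover,

$$\|m_t-g_t\|^2=\|J_t(\phi_t-\phi_*)\|^2\le\|J_tA_t^{-1/2}\|^2V_t\le\sigma_t^2V_t.$$

Put $\xi_t=y_t-g_t\cdot v_t$ and $\hat\xi_t=y_t-m_t\cdot v_t$, so that $a_t\cdot(\phi_t-\phi_*)=\xi_t-\hat\xi_t$. For any value of $y_t$, expanding the update gives

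$$
\begin{aligned}
V_{t+1}&=V_t+\lambda_t(\xi_t-\hat\xi_t)^2+2\lambda_t\hat\xi_t(\xi_t-\hat\xi_t)+\frac{\lambda_t^2\sigma_t^2\hat\xi_t^2}{1+\lambda_t\sigma_t^2}\\
&=V_t+\lambda_t\Big(\xi_t^2-\frac{\hat\xi_t^2}{1+\lambda_t\sigma_t^2}\Big).
\end{aligned}\tag{6}
$$

Substituting $y_t=G_t\cdot v_t$ and using $\mathbb E_t[v_tv_t^\top]=I$ proves (4). ∎

**Proof of Theorem 4.1.** Parts (a) and (c) use the following lemma.

**Lemma A.1.** *If $\theta=\Pi_B(\theta-m)$, then $m\cdot\nabla f(\theta)\le0$. Consequently, $\|\nabla f(\theta)-m\|\ge\|\nabla f(\theta)\|$.*

*Proof.* Either $m=0$, or $\theta\in\partial B$ and $m$ is a negative multiple of $\theta$. Apply (1). ∎

**(a)** By (2) and Lemma A.1,

$$\|G_t-g_t\|\le\sqrt r\,\|G_t\|\le\sqrt r\,\|G_t-m_t\|.\tag{7}$$

The triangle inequality and (3) then give

$$(1-\sqrt r)\|G_t-m_t\|\le\|g_t-m_t\|\le\sigma_t\sqrt{V_t}.\tag{8}$$

If the algorithm stops with $\sigma_t=0$, then $G_t=m_t=0$ by (8) and Lemma A.1. Both quantities to be bounded vanish on this event, and we freeze $V_t$ from then on.

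Otherwise $1+\lambda_t\sigma_t^2=1/r$, so (4) and (7) give $\mathbb E_tV_{t+1}\le V_t$. Hence $\mathbb EV_t\le D^2$ for every $t$.

Consider a run of $k$ full iterations and put $S_k=\sum_{t<k}\sigma_t^{-2}$. By (3) and the arithmetic–geometric mean inequality,

$$r^{-k/p}=(\det A_k)^{1/p}\le\frac{\operatorname{tr}A_k}{p}\le1+\frac{1-r}{r}H^2S_k.\tag{9}$$

Combining (8) and (9), we obtain the pathwise bound

$$\sum_{t<k}\omega_t\|G_t-m_t\|^2\le\frac{\sum_{t<k}V_t}{(1-\sqrt r)^2S_k}\le\frac{(1-r)H^2\sum_{t<k}V_t}{r(1-\sqrt r)^2(r^{-k/p}-1)}.$$

Taking expectations and using $1-\sqrt r\ge(1-r)/2$ gives $\Gamma_k$. Finally, convexity, (5) and Lemma A.1 give

$$2\mu(f(\bar\theta_k)-f_*)\le\sum_{t<k}\omega_t\|G_t\|^2\le\sum_{t<k}\omega_t\|G_t-m_t\|^2.$$

**(b)** Put $q=1-r$. Since $\lambda_t\sigma_t^2\le q/2$, equations (2) and (4) show that for $t<T$,

$$\mathbb E_tV_{t+1}\le V_t+\lambda_tW_t,\qquad W_t=(1-q)\|G_t\|^2-(1-\tfrac q2)\|G_t-m_t\|^2.$$

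We always have

$$W_t\le2\|G_t\|\|m_t\|-\tfrac q2\|G_t\|^2\le\frac{2\|m_t\|^2}{q},$$

so $\lambda_tW_t\le D^2$. We divide the steps $t<T$ into three types, each determined before $v_t$ is drawn.

*Type 1: $\|G_t-m_t\|^2\le(1-q/4)\|G_t\|^2$.* Smoothness gives

$$f(\theta_{t+1})\le f(\theta_t)-\frac{\|G_t\|^2-\|G_t-m_t\|^2}{2L}\le f(\theta_t)-\frac{q\|G_t\|^2}{8L}.$$

By (5), the gap contracts by a factor $1-q/(4\kappa)$. The gap never increases, and it exceeds $\delta^2/(2L)$ before time $T$. So the number of these steps is at most

$$N_1=1+\frac{4\kappa}{q}\log\Big(2+\frac{2L(f(0)-f_*)}{\delta^2}\Big).$$

At every other step, the inequality $(1-q)/(1-q/4)\le1-3q/4$ gives

$$W_t\le-\tfrac q4\|G_t-m_t\|^2.\tag{10}$$

*Type 2: not of type 1, and $s_t=\sigma_t$.* Let $\tilde A_t$ be $I$ plus the updates from the earlier type 2 steps. Since $\tilde A_t\preceq A_t$, each type 2 step multiplies $\det\tilde A_t$ by at least $1+q/2\ge e^{q/3}$. It increases the trace by at most $qK$, where $K=pH^2D^2/\delta^2$.

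After $n$ such steps, the determinant–trace inequality with $x=nq/p$ reads

$$e^{x/3}\le1+Kx\le(1+6K)e^{x/6}.$$

So the number of these steps is at most $N_2=(6p/q)\log(1+6K)$.

*Type 3: not of type 1, and $s_t>\sigma_t$.* Here $\delta<\|G_t\|\le\frac2{\sqrt3}\|G_t-m_t\|$, and therefore $\|m_t\|\le(1+\frac2{\sqrt3})\|G_t-m_t\|$. It follows that $s_t^2D^2\le5\|G_t-m_t\|^2$. By (10), $\lambda_tW_t\le-q^2D^2/40$.

Let $n_3$ count the type 3 steps before $\min\{T,k\}$. Summing the drifts gives

$$0\le\mathbb EV_{\min\{T,k\}}\le D^2+N_1D^2-\frac{q^2D^2}{40}\,\mathbb En_3.$$

Letting $k\to\infty$ yields $\mathbb ET\le N_1+N_2+40(1+N_1)/q^2$, which proves (b).

**(c)** Let $*$ be the index of a net point within $\nu/H$ of $\phi_*$. Fix $t<T$, and write $G=\nabla f(\theta_t)$, $n=G/\|G\|$, $g=\nabla\hat f(\theta_t;\phi^*)$ and $u_i=u_i(\theta_t)$. Then

$$\|G-g\|\le\Big(\sqrt r+\frac{1-r}{4}\Big)\|G\|\le\sqrt{\frac{1+r}{2}}\,\|G\|=\sqrt{1-\gamma^2}\,\|G\|.$$

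This implies $\|g\|\ge\gamma^2\|G\|/2\ge\nu$ and

$$2g\cdot G\ge\|g\|^2+\gamma^2\|G\|^2\ge2\gamma\|g\|\|G\|.$$

Hence $u_*\cdot n\ge\gamma$. On the other hand, Lemma A.1 gives $\sum_iw_{t,i}u_i\cdot n\le0$.

Put $\eta=\gamma/8$ and $z_i=\eta(u_i-u_*)$. Then $\|z_i\|\le2\eta$ and $\sum_iw_{t,i}z_i\cdot n\le-\eta\gamma$. Let $\Phi$ be the standard normal distribution function. Splitting $v_t$ into its components along and orthogonal to $n$ gives

$$\mathbb E_t\exp(\operatorname{sign}(y_t)\,z_i\cdot v_t)=e^{\|z_i\|^2/2}\,2\Phi(z_i\cdot n).$$

Since $|2\Phi''|\le\frac12$, we have $2\Phi(x)\le1+\sqrt{2/\pi}\,x+x^2/4$. Therefore

$$
\begin{aligned}
\mathbb E_t\frac{w_{t,*}}{w_{t+1,*}}&=\sum_iw_{t,i}\,\mathbb E_t\exp(\operatorname{sign}(y_t)\,z_i\cdot v_t)\\
&\le e^{2\eta^2}\big(1-\sqrt{2/\pi}\,\eta\gamma+\eta^2\big)\le e^{3\eta^2-\sqrt{2/\pi}\,\eta\gamma}\le e^{-\gamma^2/20}.
\end{aligned}
$$

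By induction, $\mathbb E[\mathbf 1\{T\ge k\}/w_{k,*}]\le Ne^{-\gamma^2k/20}$. Since $w_{k,*}\le1$, the claim follows. ∎

**Proof of Theorem 4.2.** We first bound the accuracy obtainable from few linear measurements.

**Lemma A.2.** *Let $z$ be uniform on the unit ball of $\mathbb R^p$. If $\hat z$ is computed from $n<p$ adaptively chosen linear measurements of $z$, then*

$$\Pr(\|\hat z-z\|\le h)\le\Big(\frac{eph^2}{p-n}\Big)^{(p-n)/2}.$$

*Proof.* By Gram–Schmidt, and replacing redundant measurements by new ones, we may assume that the measurement vectors are orthonormal. Complete them to an orthonormal basis depending only on the $n$ answers.

Consider the map from $z$ to its coordinates in this basis. It is a composition of maps that transform later coordinates orthogonally as a function of earlier ones. It therefore preserves the norm and, by Fubini's theorem, Lebesgue measure.

On the event in question, the first $n$ coordinates lie in a unit ball. Given these, the others lie in a ball of radius $h$. If $\Omega_j$ denotes the volume of the unit ball in $\mathbb R^j$, the probability is thus at most $\Omega_n\Omega_{p-n}h^{p-n}/\Omega_p$.

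The unit ball of $\mathbb R^p$ contains the product of balls of radii $\sqrt{n/p}$ and $\sqrt{(p-n)/p}$. Hence

$$\frac{\Omega_n\Omega_{p-n}}{\Omega_p}\le\Big(\frac pn\Big)^{n/2}\Big(\frac p{p-n}\Big)^{(p-n)/2}\le\Big(\frac{ep}{p-n}\Big)^{(p-n)/2},$$

where the first factor is read as $1$ if $n=0$. ∎

It suffices to treat $d=p$. For larger $d$, add $\frac12\sum_{i>p}\theta_i^2$ to the function below. Each query to the sum can be simulated by one query to that function.

*Construction.* Let $\chi(x)=\chi_0(\|x\|^2)$ for a fixed smooth $\chi_0$, chosen so that $\chi=1$ for $\|x\|\le\frac12$ and $\chi=0$ for $\|x\|\ge1$. For $\|z\|\le1$, the Hessian of $x\mapsto(z\cdot x)\chi(x)$ has operator norm at most an absolute constant $C_0\ge4$. Set

$$b=\frac{\sqrt r}{2C_0},\qquad h=\frac{\beta^{3/2}}{2\sqrt e},\qquad\rho_j=(hb)^j,\qquad\ell=\Big\lceil\frac{k}{(1-3\beta)p}\Big\rceil.$$

Draw $z_0,\dots,z_{\ell-1}$ independently and uniformly from the unit ball. Put $x_0=0$ and $x_{j+1}=x_j+b\rho_jz_j$, and define

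$$f(\theta)=\frac12\|\theta\|^2-\sum_{j<\ell}b\rho_j\,z_j\cdot(\theta-x_j)\,\chi\Big(\frac{\theta-x_j}{\rho_j}\Big).$$

Let $B_j$ be the closed ball with center $x_j$ and radius $\rho_j$. Since $b\le\frac18$ and $h\le1$, the ball $B_{j+1}$ lies within distance $\rho_j/4$ of $x_j$.

The Hessian of the $j$th summand has norm at most $bC_0=\sqrt r/2$. It vanishes outside the shell $\rho_j/2\le\|\theta-x_j\|\le\rho_j$. These shells are disjoint, so $\|\nabla^2f-I\|\le\sqrt r/2\le\frac12$.

Near $x_\ell$ all cutoffs equal one, and $\nabla f(\theta)=\theta-x_\ell$. Thus $\theta_*=x_\ell\in B_0$. For every $\theta$,

$$\|\nabla f(\theta)-(\theta-x_\ell)\|\le\tfrac{\sqrt r}2\|\theta-x_\ell\|\le\sqrt r\,\|\nabla f(\theta)\|.$$

The model is therefore $r$-adequate with $\phi_*=x_\ell$. Since $\|\nabla f(0)\|\le\frac32$, the radius $R=6$ is admissible.

*Cost of one level.* Fix the random seed of the algorithm, and assume without loss of generality that it makes exactly $k$ queries. Regard its output as query $k+1$, repeated forever afterwards. Put $t_0=1$. For $j\ge1$, let $t_j$ be the index of the first query point in $B_j$, or $\infty$ if there is none. Call level $j<\ell$ *short* if $t_j<\infty$ and $t_{j+1}-t_j\le(1-\beta)p$.

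Condition on $z_0,\dots,z_{j-1}$. These determine $f$ outside $B_j$, and hence determine $t_j$ and all answers before it. Suppose $t_j<\infty$.

Consider the run in which the summands with index greater than $j$ are deleted. It agrees with the true run up to and including the choice of query $t_{j+1}$. In this run, each answer is a known affine function of $z_j$.

Thus query $t_j+n$ is chosen from $n$ adaptive linear measurements of $z_j$. Its point $\theta$ lies in $B_{j+1}$ exactly when $(\theta-x_j)/(b\rho_j)$ is within $h$ of $z_j$. For $n\le(1-\beta)p$, Lemma A.2 bounds the probability of this event by

$$(eh^2/\beta)^{(p-n)/2}=(\beta/2)^{p-n}.$$

Summing over $n$ shows that level $j$ is short with probability at most $\beta$.

*Conclusion.* By Markov's inequality, with probability at least $\frac12$ there are at most $2\beta\ell$ short levels. In that case either $t_\ell=\infty$, or

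$$t_\ell-1>(1-2\beta)(1-\beta)p\ell\ge k.$$

Either way the output lies outside $B_\ell$, so its gap is at least $\rho_\ell^2/4$. Averaged over the seed and the $z_j$, the gap is at least

$$\frac{\rho_\ell^2}{8}=\frac18\Big(\frac{\beta^3r}{16eC_0^2}\Big)^{\ell}.$$

Some fixed choice of the $z_j$ attains at least this average. ∎

### A.2 Finite differences and inexact stationary points

Call $\theta_t$ *$\tau$-stationary* if $\theta_t=\Pi_B(\theta_t-m')$ for some $m'$ with $\|m'-m_t\|\le\tau$. For a smooth surrogate, projected gradient descent finds such a point without querying $f$.

A directional derivative can be replaced by $(f(\theta_t+\epsilon v_t)-f(\theta_t))/\epsilon$. Since $\|v_t\|^2=d$, the error of this quotient is at most $\epsilon Ld/2$.

**Theorem A.3.** *Let a linear model be $r_0$-adequate above $\delta$, and run Rule M with a parameter $r\in(r_0,1)$. Suppose that each $\theta_t$ is $\tau$-stationary and that $|y_t-G_t\cdot v_t|\le\zeta$, where*

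$$\tau+2\zeta\le(\sqrt r-\sqrt{r_0})\,\delta.$$

*Then $\Pr(T\ge k)\le\Gamma_k/\delta^2$ for every $k\ge1$. This holds for every $C^1$ function $f$, convex or not, with $\nabla f(\theta)\cdot\theta\ge0$ on $\partial B$.*

*Proof.* Let $t<T$. Lemma A.1 uses only the boundary condition, and applying it to $m'$ gives $\|G_t-m_t\|\ge\|G_t\|-\tau$. By Minkowski's inequality and $\|G_t\|>\delta$,

$$(\mathbb E_t\xi_t^2)^{1/2}\le\sqrt{r_0}\,\|G_t\|+\zeta\le\sqrt r\,(\|G_t\|-\tau-\zeta)\le\sqrt r\,(\mathbb E_t\hat\xi_t^2)^{1/2}.$$

Identity (6) then gives $\mathbb EV_{\min\{t,T\}}\le D^2$ for all $t$. By (3), for $t<T$ we also have

$$\sigma_t\sqrt{V_t}\ge\|g_t-m_t\|\ge(1-\sqrt{r_0})\|G_t\|-\tau\ge(1-\sqrt r)\,\delta.$$

In particular, $\sigma_t>0$ before time $T$. Inequality (9) holds whatever the answers are. On the event $\{T\ge k\}$ we therefore obtain

$$\sum_{t<k}V_{\min\{t,T\}}\ge(1-\sqrt r)^2\delta^2S_k\ge\frac{kD^2\delta^2}{\Gamma_k}.$$

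The left side has expectation at most $kD^2$, and Markov's inequality completes the proof. ∎
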